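# Sprinklers Revisited: A Port-by-Port Martingale Proof of the Worst-Case Overload Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

The Sprinklers switch of Ding, Xu, Dai, Song and Lin spreads each virtual output queue over a randomly placed dyadic interval of intermediate ports. Its main guarantee bounds the moment generating function of the arrival rate to one internal queue, in the worst case over all ways of splitting a given load. The original proof combines convex optimization, a two-layer decomposition, the Cauchy–Schwarz inequality and negative association. We prove the same bound, with the same constants, by revealing the random placement one port at a time. For a switch with $N$ ports, $N$ a power of 2, the resulting martingale ends after $N/2$ steps, and each step is confined to an interval of length $1/N^2$. The inequality behind this fact also gives a three-line proof of the companion theorem, that the queue cannot be overloaded at loads below $2/3+1/(3N^2)$.

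## 1 Introduction

A load-balanced switch [4] sends packets from $N$ inputs to $N$ outputs through $N$ intermediate ports. Each input is connected to each intermediate port for a fraction $1/N$ of the time. The design scales well, but packets that take different paths may leave out of order. To avoid this, Ding, Xu, Dai, Song and Lin [6] proposed Sprinklers, which confines each virtual output queue (VOQ) to one interval of intermediate ports. The size of the interval depends on the rate of the VOQ, and its position on a random permutation.

The risk is that an unlucky permutation sends traffic from an input to some intermediate port at rate $1/N$ or more. Two theorems of [6] control this event. The first rules it out when the load on the input is below $2/3+1/(3N^2)$. The second, which is the main one, covers higher loads through a bound on the moment generating function (MGF) of this rate. In this paper we give short, self-contained proofs of both.

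### 1.1 Our approach

The proof in [6] first determines the structure of a worst-case rate vector. We instead fix an arbitrary rate vector and reveal which VOQ is assigned to port 1, then to port 2, and so on. The conditional expectation of the arrival rate has an explicit formula, which shows that each step varies over a range of at most $1/N^2$. Ports beyond $N/2$ do not matter. The MGF bound of [6] is then the product of $N/2$ copies of the elementary bound for one bounded random variable.

### 1.2 Contributions of the paper

All results concern the model of [6]: $N$ is a power of 2, rates are fixed, sizes follow rule (1) below, and the permutation is uniform.

- First, we prove the main theorem of [6] with its exact constants and without its restriction on the load (Theorem 2). The only tools are conditional expectation and one-variable calculus.
- Second, we prove the deterministic threshold of [6] by summing the same inequality (Theorem 1). This replaces an optimization problem and its case analysis.
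- Third, as a by-product, we bound the overload probability of one queue at load $\rho<1$ by $\exp(-(5-o(1))N(1-\rho)^2)$ as $N\to\infty$ (Theorem 3).

### 1.3 Outline of the paper

Sec. 2 reviews earlier arguments, and Sec. 3 recalls the model. Sec. 4 proves the two theorems of [6]. Sec. 5 derives the by-product and is not needed for them. Sec. 6 concludes.

## 2 Existing Proof Techniques

### 2.1 Negative-Association-Based

The only earlier proof of Theorem 2 that we know is the original one [6, Sec. 4.2]. It has four stages:

1. The worst case is recast as a maximization over stripe sizes and per-port loads, and the feasible set is replaced by its closure.
2. The VOQs that use all ports are merged, and convexity moves the other per-port loads to extreme values.
3. The arrival rate is split into a constant and two layers, which are separated by the Cauchy–Schwarz inequality.
4. Each layer is factorized using the negative association of permutation distributions, due to Joag-Dev and Proschan [8].

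The resulting Bernoulli factors are then bounded one at a time. We keep this last elementary estimate (Lemma 2) and use none of the four stages.

### 2.2 Martingale-Based

Revealing a random permutation one value at a time is a classical device due to Maurey [10]; see also McDiarmid [11]. Multiplying conditional MGF bounds goes back to Hoeffding [7] and Azuma [2]. Related martingales are used for sampling without replacement by Serfling [12], and for weighted exchangeable sums by Lee and Kim [9].

The arrival rate is a randomly permuted sum $\sum_i a_{i,\sigma(i)}$. General Bernstein-type inequalities for such sums are given by Chatterjee [5], by Bercu, Delyon and Rio [3], who use martingales, and by Albert [1]. They do not have the constants of Theorem 2.

We claim no novelty for the martingale method. Our observation is that, with the ports revealed in increasing order, it gives exactly the bound of [6].

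## 3 The Scheme

### 3.1 Intuition Behind the Proof

Consider the traffic sent to port 1. A VOQ with an interval of size $f$ contributes to it exactly when the VOQ is assigned to one of the first $f$ ports. Suppose that the VOQs of ports $1,\dots,\ell-1$ are known and that one VOQ must be chosen for port $\ell$.

A VOQ with $f<\ell$ can no longer contribute, and a VOQ with $f=N$ contributes in any case. Choosing either gains nothing. Choosing any other VOQ turns a possible contribution of at most $1/N^2$ into a certain one. So in every case the gain lies between $0$ and $1/N^2$.

### 3.2 Stripe Sizes and Intervals

Let $N\ge 2$ be a power of 2, and put $\alpha=1/N^2$. Fix an input port whose VOQs have rates $\vec r=(r_1,\dots,r_N)\in\mathbb R_+^N$. Its total load is $\rho=|\vec r|=\sum_i r_i$. VOQ $i$ has *stripe size* and *load per share*

$$
f_i=\begin{cases}1,& r_i\le\alpha,\\ \min\{N,\,2^{\lceil\log_2(r_i/\alpha)\rceil}\},& r_i>\alpha,\end{cases}
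\qquad\qquad s_i=\frac{r_i}{f_i}. \tag{1}
$$

This is the rule of [6]. We have made explicit the value of $\alpha$ and the minimum size 1, both of which are implicit in the analysis there. All that we use about the rule is that $f_i\in\{1,2,4,\dots,N\}$ and

$$
f_i<N\quad\Longrightarrow\quad s_i\le\alpha. \tag{2}
$$

Let $\sigma$ be a uniform random permutation of $\{1,\dots,N\}$. VOQ $i$ has *primary port* $\sigma(i)$. It sends traffic at rate $s_i$ to each port in the dyadic interval $(mf_i,(m+1)f_i]$, $m$ an integer, that contains $\sigma(i)$.

## 4 Stability analysis

As in [6], we study the queue of packets going from the fixed input to intermediate port 1. It is served at rate $1/N$. Its arrival rate is

$$
X=X(\vec r)=\sum_{i=1}^N s_i\,\mathbf 1\{\sigma(i)\le f_i\},
\qquad\text{so that}\qquad
\mathbb E X=\sum_{i=1}^N \frac{s_if_i}{N}=\frac{\rho}{N}.
$$

We call the queue *overloaded* if $X\ge 1/N$.

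### 4.1 Formal statement of the result

**Theorem 1** ([6, Theorem 1]). *If $|\vec r|<\frac23+\frac1{3N^2}$, then $X<1/N$ for every permutation $\sigma$.*

Both theorems rest on the following inequality. Let $d_\ell=2^{\lceil\log_2\ell\rceil}$ be the least power of 2 that is at least $\ell$, and define

$$
w_\ell(i)=s_i\,(N-f_i)\,\mathbf 1\{f_i\ge \ell\}.
$$

**Lemma 1.** *For all $i,\ell\in\{1,\dots,N\}$, we have $0\le w_\ell(i)\le\alpha(N-d_\ell)\le\alpha(N-\ell)$.*

*Proof.* If $f_i<\ell$ or $f_i=N$, then $w_\ell(i)=0$. Otherwise $s_i\le\alpha$ by (2), and $f_i\ge d_\ell$ because $f_i$ is a power of 2. Finally, $\ell\le d_\ell\le N$. ∎

*Proof of Theorem 1.* We have $\sum_{\ell=1}^N d_\ell=1+\sum_{k=1}^{\log_2N}2^{k-1}2^k=(2N^2+1)/3$. Hence, by Lemma 1,

$$
NX-\rho=\sum_i s_i\bigl(N\,\mathbf 1\{\sigma(i)\le f_i\}-f_i\bigr)
\le\sum_i w_{\sigma(i)}(i)
\le\alpha\sum_{\ell=1}^N(N-d_\ell)=\frac13-\frac1{3N^2}.
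$$

The hypothesis on $\rho$ now gives $NX<1$. ∎

At higher loads, one bounds the overload probability by $e^{-\theta/N}\,\mathbb E e^{\theta X}$ for $\theta>0$. The main theorem controls this MGF. For $a>0$ and $p\in[0,1]$, put

$$
h(p,a)=p\,e^{a(1-p)}+(1-p)\,e^{-ap},
\qquad
p^*(a)=\frac{e^a-1-a}{ae^a-a},
\qquad
H(a)=h(p^*(a),a).
$$

**Theorem 2** ([6, Theorem 2]). *For every $\rho\ge0$ and $\theta>0$,*

$$
\sup_{\vec r\in\mathbb R_+^N,\ |\vec r|=\rho}\ \mathbb E\bigl[e^{\theta X(\vec r)}\bigr]\ \le\ H(\theta\alpha)^{N/2}\,e^{\theta\rho/N}.
$$

*Moreover, $p^*(a)$ maximizes $h(\cdot,a)$ on $[0,1]$.*

In [6] the theorem is stated for $\frac23+\frac1{3N^2}\le\rho<1$.

### 4.2 Proof of Theorem 2

We first recall the standard estimate for one bounded variable [7].

**Lemma 2.** *For $a>0$, the point $p^*(a)$ maximizes $h(\cdot,a)$ on $[0,1]$. If $c,\theta>0$ and $Z$ takes values in $[0,c]$, then $\mathbb E e^{\theta(Z-\mathbb EZ)}\le H(\theta c)$.*

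*Proof.* The function $\log h(p,a)=\log(1-p+pe^a)-ap$ is strictly concave in $p$ and vanishes at $p=0$ and $p=1$. Its maximum is therefore at its stationary point, which is $p=\frac1a-\frac1{e^a-1}=p^*(a)$.

By convexity, $e^{\theta Z}\le 1-Z/c+(Z/c)e^{\theta c}$. Take expectations and multiply by $e^{-\theta\mathbb EZ}$ to get $\mathbb E e^{\theta(Z-\mathbb EZ)}\le h(\mathbb EZ/c,\theta c)\le H(\theta c)$. ∎

*Proof of Theorem 2.* Fix $\vec r$. Let $I_\ell=\sigma^{-1}(\ell)$ be the VOQ with primary port $\ell$, and put

$$
M_\ell=\mathbb E[X\mid I_1,\dots,I_\ell],\qquad 0\le\ell\le N/2.
$$

Then $M_0=\rho/N$. Also $M_{N/2}=X$, since a VOQ $j$ with $\sigma(j)>N/2$ contributes $s_j$ if $f_j=N$ and $0$ otherwise, whatever its exact position.

Fix $1\le\ell\le N/2$ and condition on $I_1,\dots,I_{\ell-1}$. Let $R$ be the set of VOQs not among these. Given also $I_\ell=i$, each $j\in R\setminus\{i\}$ has its primary port uniform on $\{\ell+1,\dots,N\}$. Its expected contribution to $X$ is thus

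$$
u_j=s_j\,\frac{\max\{f_j-\ell,0\}}{N-\ell},
$$

which does not depend on $i$. Let $C$ be the total contribution of $I_1,\dots,I_{\ell-1}$ to $X$, plus $\sum_{j\in R}u_j$. Then $C$ is determined by $I_1,\dots,I_{\ell-1}$, and on the event $I_\ell=i$,

$$
M_\ell=C+s_i\,\mathbf 1\{f_i\ge\ell\}-u_i=C+\frac{w_\ell(i)}{N-\ell}. \tag{3}
$$

By Lemma 1, $M_\ell-C$ lies in $[0,\alpha]$. Its conditional mean is $M_{\ell-1}-C$, so Lemma 2 gives

$$
\mathbb E\bigl[e^{\theta M_\ell}\mid I_1,\dots,I_{\ell-1}\bigr]\le H(\theta\alpha)\,e^{\theta M_{\ell-1}}.
$$

Taking expectations and iterating over $\ell=N/2,\dots,1$ yields $\mathbb E e^{\theta X}\le H(\theta\alpha)^{N/2}e^{\theta\rho/N}$. ∎

## 5 A closed-form overload bound

The proof above used only the weaker upper bound in Lemma 1. The stronger one improves the estimate.

**Theorem 3.** *If $|\vec r|\le\rho<1$, then*

$$
\mathbb P(X\ge 1/N)\le\exp\Bigl(-\frac{2N^2(1-\rho)^2}{V}\Bigr),
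\qquad\text{where } V=\min\Bigl\{\frac N2,\ \frac{2N}5+\log_2N\Bigr\}.
$$

*Proof.* Put $c_\ell=(N-d_\ell)/(N-\ell)\in(0,1]$ for $1\le \ell\le N/2$. We first show that $\sum_\ell c_\ell^2\le V$. The bound $N/2$ is clear.

For the other bound, the $\log_2N$ indices $\ell=1,2,4,\dots,N/2$ contribute 1 each. For $d\in\{2,4,\dots,N/2\}$, the indices with $d/2<\ell<d$ contribute at most

$$
\int_{d/2}^{d}\frac{(N-d)^2}{(N-x)^2}\,dx=\frac{d(N-d)}{2N-d},
$$

because the integrand is increasing. This equals $N/6$ for $d=N/2$ and $3N/28$ for $d=N/4$, and it is always at most $d/2$. The sum over $d$ is therefore at most $N(\frac16+\frac3{28}+\frac18)<\frac{2N}5$.

Next, $H(a)\le e^{a^2/8}$, which is Hoeffding's lemma [7]. Indeed, for fixed $p$, the function $a\mapsto\log(1-p+pe^a)-ap$ and its derivative vanish at $0$. Its second derivative is $q(1-q)\le\frac14$, where $q=pe^a/(1-p+pe^a)$.

By (3) and Lemma 1, $M_\ell-C$ lies in $[0,\alpha c_\ell]$. The iteration of Sec. 4.2 then gives

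$$
\mathbb E e^{\theta(X-\mathbb EX)}\le\prod_{\ell=1}^{N/2}H(\theta\alpha c_\ell)\le e^{\theta^2\alpha^2V/8}.
$$

Overload implies $X-\mathbb EX\ge t:=(1-\rho)/N$. Markov's inequality with $\theta=4t/(\alpha^2V)$ bounds its probability by $\exp(-2t^2/(\alpha^2V))$, as claimed. ∎

Table 1 compares this with some of the values reported in [6, Table 1].

**Table 1.** Bounds on the overload probability of one queue. Our values are rounded up.

| $\rho$ | $N=1024$, [6] | $N=1024$, Theorem 3 | $N=2048$, [6] | $N=2048$, Theorem 3 |
|---|---|---|---|---|
| 0.93 | $1.76\times10^{-9}$ | $2.4\times10^{-11}$ | $3.09\times10^{-18}$ | $3.2\times10^{-22}$ |
| 0.95 | $3.50\times10^{-5}$ | $3.8\times10^{-6}$ | $1.22\times10^{-9}$ | $1.1\times10^{-11}$ |
| 0.97 | $2.50\times10^{-2}$ | $1.2\times10^{-2}$ | $6.24\times10^{-4}$ | $1.2\times10^{-4}$ |

As noted in [6], bounds for one queue extend to the whole switch. Relabeling each port $\ell$ as $1+((\ell-1)\oplus(k-1))$, where $\oplus$ is bitwise exclusive or, sends port $k$ to port 1. It preserves both the dyadic intervals and the uniformity of $\sigma$, so the bounds hold for every intermediate port.

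They also hold for the queues leading to an output, because the Latin square of [6, Sec. 3.3.3] assigns primary ports to the $N$ VOQs of each output by a uniform permutation. Hence, if every input and output has load at most $\rho<1$, the probability that any of the $2N^2$ queues is overloaded is at most $2N^2$ times the bound of Theorem 3.

## 6 Conclusion

Both load-balancing theorems for Sprinklers follow from the inequality $0\le w_\ell(i)\le\alpha(N-d_\ell)$. Summed over the ports, it gives the threshold $2/3+1/(3N^2)$. Divided by $N-\ell$, it bounds the range of each step of a martingale of length $N/2$, which gives the worst-case MGF bound. Neither argument needs to identify a worst-case traffic pattern.
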